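# Contraction for Spanning Trees with $d$ Degree-Constrained Vertices: The Exponent Is 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a graph with edge costs in which $d$ of the vertices have prescribed degrees, and in which a minimum spanning tree with those degrees is sought. The extent to which such a problem can be shrunk before it is solved is determined. A polynomial-time algorithm is given that deletes and contracts edges until $O(d^{5/2})$ remain. It is shown that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm can reduce the problem to $O(d^{5/2-\epsilon})$ bits for any $\epsilon>0$, even when there are no costs. Matching bounds that need no hypothesis are given for families of solutions. If each prescribed degree may vary by $l\ge1$, then the number of edges that are in some but not all of the optimal trees is $\Theta(d^2(l+\sqrt d))$ in the worst case. An application to minimum spanning trees with upper bounds on $d$ degrees is described.

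**Keywords.** degree-constrained spanning tree, kernelization, lower bounds, matroid intersection, minimum spanning tree, partition matroid.

## 1. Introduction

A communications network may contain a few nodes whose degrees are dictated by their hardware. This leads to the problem of finding a minimum spanning tree in which $d$ given vertices have given degrees. Gabow and Tarjan [GT] treated the case $d=1$ as a matroid problem with two colors. Frederickson and Srinivas [FS] developed a theory of minimum cost bases with any number of colors. They solved the degree-constrained problem by trying every forest on the constrained vertices, and solving a $(d+1)$-color problem for each.

The algorithms of [FS] get their efficiency from contraction. A dominance theorem identifies elements that belong to all solutions, or to none, in a group of neighboring problems called an *arrangement*. The remaining elements are few, and further work is confined to them. In this paper we ask how far this idea can be taken for the degree-constrained problem. How small can the graph be made in polynomial time, before any forests are enumerated?

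It is natural to guess that the answer is about $d^2$ edges. There are only $O(d^2)$ edges between constrained vertices. When there are no such edges, we have a pure color problem, and $O(d^2)$ edges account for all the variation among the solutions as each degree moves up or down by one. The best previous lower bound that we know of is also quadratic. Jansen and Pieterse [JP] showed that the Hamiltonian cycle problem on $d$ vertices cannot be reduced in polynomial time to $O(d^{2-\epsilon})$ bits unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Their bound carries over to our problem by splitting one vertex in two.

We show that the correct exponent is $5/2$. Our first lower bound is an explicit example, in which $\Omega(d^{5/2})$ different edges enter and leave the optimal tree as each degree moves by at most one. Any description of the optimal costs for such a family needs $\Omega(d^{5/2})$ bits in the worst case. Our second lower bound concerns a single degree vector, graphs without costs, and reductions of every kind. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm produces an equivalent instance, of any problem, with $O(d^{5/2-\epsilon})$ bits. Both are bounds on size rather than on running time.

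We match these bounds with a polynomial-time algorithm that leaves $O(d^{5/2})$ edges, for arbitrary rational costs. More generally, when each degree may move by $l\ge1$, all but $O(d^2(l+\sqrt d))$ edges can be settled in advance, and this is optimal to within a constant factor.

The factor $\sqrt d$ has the same source in the upper and lower bounds. Suppose a vertex has $\sqrt d$ constrained children in a rooted tree. One of them has at most $\sqrt d$ constrained vertices in its subtree, so that a list of $\sqrt d$ candidate parents always offers it a new place. On the other hand, the lines through a point of an affine plane divide the other points into about $\sqrt d$ groups of about $\sqrt d$ points each. We use this to arrange that all candidate parents of a child, except one, are its own descendants.

We are not aware of an earlier bound on kernel size for this parameter, other than the one implied by [JP]. Hanaka and Kobayashi [HK] give a kernel with $3d$ vertices for the unweighted problem in which $d$ given vertices are only required not to be leaves. Bojikian et al. [BFGHS1, BFGHS2] study degree-constrained spanning trees under structural parameters such as pathwidth and vertex cover number. The unconstrained part of our graph is arbitrary, so these parameters are not bounded in terms of $d$.

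Section 2 fixes terminology. In section 3 we bound the variation among the trees of an arrangement, and in section 4 we turn that bound into a reduction algorithm. Section 5 presents the example, and section 6 the lower bound for arbitrary reductions. In section 7 we consider upper bounds on degrees.

## 2. Definitions

Let $G$ be a loopless graph with $n$ vertices and $m$ edges, and let $c(e)$ be the cost of edge $e$. Vertices $v_1,\dots,v_d$, with $d\ge1$, are *constrained*. A spanning tree *meets* the *requirement vector* $\bar r=(r_1,\dots,r_d)$ if each $v_i$ has degree exactly $r_i$ in it. We call $\bar r$ *feasible* if such a tree exists.

As in [GT, FS], we break ties by a perturbation that preserves strict inequalities and gives distinct costs to distinct sets of edges. For integer costs it suffices to give the $i$-th edge $e$ the cost $2^m c(e)+2^{i-1}$. Each feasible $\bar r$ then has a unique minimum cost tree $T_{\bar r}$. Whenever we speak of polynomial time, costs are rational and $d$ is part of the input.

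The *arrangement* with center $\bar r$ and integer radius $l\ge0$ is the set of trees $T_{\bar r'}$ such that $\bar r'$ is feasible and $|r'_i-r_i|\le l$ for all $i$. Its *symmetric difference* consists of the edges that lie in at least one of these trees and are missing from at least one. These terms are adapted from [FS], where an arrangement is indexed by a simplex of color vectors rather than a cube of degree vectors.

An edge is *inner* if both of its ends are constrained, and *outer* otherwise. An outer edge has *color* $i$ if it is incident on $v_i$, and color $d+1$ if neither end is constrained. The $i$-th unit vector is written $\mathbf 1_i$.

The *feasibility problem* is to decide, given $G$ and $\bar r$, whether $\bar r$ is feasible. A *compression* of size $f(d)$ for a decision problem is a polynomial-time algorithm that maps each instance to an instance of some fixed decision problem, with the same answer and at most $f(d)$ bits.

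## 3. Characterization results

We first recall the overall minimum cost property. Lemma 2 then identifies edges that every tree of an arrangement must use, and Lemma 3 restricts the edges that any of them can use. Like the extremal bases of [FS], the bases in these lemmas push all colors but one to an extreme. The new difficulty is the presence of the inner edges.

**Lemma 1** [FS, Thm. 1]. Consider a matroid whose elements have colors and real costs. Let $X$ be of minimum cost among the bases with the same number of elements of each color as $X$. There are numbers $\delta_i$ such that, after $\delta_i$ is added to the cost of each element of color $i$, no base is cheaper than $X$. □

The lemma is proved in [FS] for costs without ties. It also holds with ties. By Edmonds' theorem [E], $X$ is an optimal point of the base polytope subject to the color equations, and linear programming duality supplies the $\delta_i$ as multipliers for those equations.

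For the rest of this section, fix a nonempty arrangement $\mathcal A$ with center $\bar r$ and radius $l$, and let $c$ denote the perturbed costs. We may assume that $G$ is simple, since only the cheapest of a set of parallel edges can be used. Let $k=\lceil\sqrt d\,\rceil$.

Form a graph $G^+$ by adding *artificial* edges to the *real* edges of $G$. Each artificial edge has cost greater than $2\sum_{e\in G}|c(e)|$. For each color $i=1,\dots,d+1$ we add:

1. for each vertex $v\ne v_1$, an edge $vv_1$, regarded as an outer edge of color $i$;
2. for each $h=2,\dots,d$, a set of $k$ parallel edges $v_hv_1$, regarded as inner edges with the two *labels* $h$ and $i$.

A real inner edge $v_hv_i$ also has the labels $h$ and $i$. An outer edge has one label, its color. For a spanning tree $T$ of $G^+$, let $\kappa_i(T)$ be the number of occurrences of label $i$ on its edges, counted with multiplicity. If $T$ has only real edges and $i\le d$, then $\kappa_i(T)$ is the degree of $v_i$.

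A tree with an artificial edge costs more than any tree of $G$. Consequently:

> $(*)$ If $T\in\mathcal A$, and $T'\ne T$ is a spanning tree of $G^+$ with $\kappa(T')=\kappa(T)$, then $c(T')>c(T)$.

Given numbers $\delta_i$, the *adjusted cost* of an edge is its cost plus $\delta_i$ for each occurrence of a label $i$ on it. Trees with the same vector $\kappa$ are adjusted equally, so $(*)$ also holds for adjusted costs.

Define $a_i=r_i-l$ and $b_i=r_i+l$ for $i\le d$, and
$$a_{d+1}=n-1-\sum_{i=1}^d r_i-dl,\qquad b_{d+1}=n-1-\sum_{i=1}^d r_i+dl+d-1 .$$
A tree of $G$ has at most $d-1$ inner edges, and thus between $n-1$ and $n+d-2$ labels in all. Hence $a_i\le\kappa_i(T)\le b_i$ for every $T\in\mathcal A$ and every color $i$. Note that
$$\sum_{i=1}^{d+1}a_i=n-1-2dl,\qquad \sum_{i=1}^{d+1}b_i=n+d-2+2dl .$$

**Lemma 2.** For each color $j$ there is a set $L_j$ of at least $b_j-2dl-2d$ outer edges of color $j$ that is contained in every tree of $\mathcal A$.

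**Proof.** Let $y=n-d-\sum_{i\ne j}b_i=b_j-2dl-2d+2$. If $y\le0$, take $L_j$ to be empty.

Otherwise consider the graphic matroid of the outer edges of $G^+$, with all constrained vertices identified. Its rank is $n-d$. Let $Y$ be a minimum cost base with $y$ edges of color $j$ and $b_i$ edges of each color $i\ne j$. These counts are nonnegative, so the artificial edges ensure that $Y$ exists. Adjust costs as in Lemma 1, and let $L_j$ be the set of edges of color $j$ in $Y$.

Consider any spanning tree $T'$ of $G^+$ and any $f\in Y-T'$. Let $S$ be the vertex set of the component of $Y-f$ that avoids the identified vertex. Every edge of $G^+$ with exactly one end in $S$ is outer, and can replace $f$ in $Y$. Its adjusted cost is therefore at least that of $f$. The cycle in $T'+f$ contains such an edge $e\ne f$, and $e\notin Y$. Thus $T'+f-e$ is a spanning tree with one more edge of $Y$ and no greater adjusted cost.

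Suppose that some $T\in\mathcal A$ omits an edge of $L_j$. Swap that edge in as just described. The resulting tree $T'$ satisfies
$$\kappa(T')=\kappa(T)+\mathbf 1_j-\mathbf 1_i,$$
where $i$ is the color of the edge last removed. If $i\ne j$, then $\kappa_i(T')<b_i$, so $Y-T'$ contains an edge of color $i$. Swapping it in restores the displayed equation, with a new value of $i$.

Each swap increases $|T'\cap Y|$, so we eventually reach $i=j$. Then $T'$ contradicts $(*)$. □

**Lemma 3.** For each color $j$ there is a set $U_j$ of at most $a_j+2dl+2dk$ real outer edges of color $j$ that contains every outer edge of color $j$ of every tree of $\mathcal A$.

**Proof.** An *arc* is a pair $(h,e)$, where $2\le h\le d$ and $e$ is an inner edge of $G^+$ incident on $v_h$. Its *tail* is $v_h$ and its cost is $c(e)$. Its color is the label of $e$ that remains when one occurrence of $h$ is removed. An artificial inner edge gives rise to just one arc.

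Define a matroid whose elements are the outer edges of $G^+$ and the arcs. A base consists of a spanning tree of outer edges, together with exactly $k$ arcs with tail $v_h$ for each $h=2,\dots,d$. This is the direct sum of a graphic matroid and $d-1$ uniform matroids, and has rank $\rho=n-1+(d-1)k$. Set
$$x_i=\max(0,a_i-k)\quad\text{for } i\ne j,\qquad x_j=\rho-\sum_{i\ne j}x_i .$$
For any $T\in\mathcal A$ we have $\sum_{i\ne j}x_i\le\sum_i\kappa_i(T)\le\rho$, so that $x_j\ge0$. Also,
$$x_j\le\rho-\sum_{i\ne j}(a_i-k)=a_j+2dl+(2d-1)k .$$
Let $X$ be a minimum cost base with $x_i$ elements of each color $i$. The artificial elements ensure that it exists. Adjust costs as in Lemma 1, and let $U_j$ be the set of real outer edges of color $j$ in $X$.

Root every spanning tree $T'$ of $G^+$ at $v_1$. The *elements of $T'$* are its outer edges and, for each of its inner edges, the arc whose tail is the end farther from the root. At most one of these arcs has any given tail. Hence $T'$ has at least $\kappa_i(T')-1$ elements of color $i$. We use two kinds of swap.

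1. Let $e$ be an outer edge of $T'$ that is not in $X$. The outer edges of $X$ contain a path between the ends of $e$, and some edge $f$ of this path reconnects $T'-e$. Replace $e$ by $f$. Since $X-f+e$ is a base, the adjusted cost of $T'$ does not increase.

2. Let $(h,e)$ be an arc of $T'$ that is not in $X$, and suppose that the subtree rooted at $v_h$ has at most $k$ constrained vertices. Consider the $k$ arcs of $X$ with tail $v_h$. Either one is artificial and leads to the root, or they lead to $k$ distinct constrained vertices other than $v_h$. In both cases one of them, say $(h,f)$, leads out of the subtree. Replace $e$ by $f$. Since $X-(h,f)+(h,e)$ is a base, and both edges carry the label $h$, the adjusted cost of $T'$ does not increase.

A swap of the first kind increases the number of outer edges that $T'$ shares with $X$. A swap of the second kind changes only one element of $T'$, and increases the number of arcs shared with $X$. The pair of these numbers thus increases lexicographically, and every sequence of swaps is finite.

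Suppose that some $T\in\mathcal A$ has an outer edge of color $j$ that is not in $X$. Remove it by a swap of the first kind. The resulting tree $T'$ satisfies
$$\kappa(T')=\kappa(T)-\mathbf 1_j+\mathbf 1_i,$$
where $i$ is the color of the element of $X$ last inserted. We claim that if $i\ne j$, then some swap removes an element of color $i$. Such a swap restores the displayed equation, with a new value of $i$.

Since $X$ has an element of color $i$, we have $x_i>0$, and so $x_i=a_i-k$. The tree $T'$ has at least $\kappa_i(T')-1=\kappa_i(T)\ge x_i+k$ elements of color $i$. At least $k$ of them are not in $X$. If one of these is an outer edge, a swap of the first kind applies.

Otherwise we have $k$ arcs of color $i$ that are not in $X$. They are real, because an artificial inner edge can have entered $T'$ only as an arc of $X$. Thus $i\le d$, and their tails are $k$ distinct children of $v_i$. The subtrees of these children are disjoint and $k^2\ge d$, so one of them has at most $k$ constrained vertices. A swap of the second kind applies, which proves the claim.

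The process must therefore reach $i=j$. At that point $T'$ has more outer edges of $X$ than $T$ has, the same vector $\kappa$, and no greater adjusted cost. This contradicts $(*)$. □

**Theorem 1.** Let $G$ be a graph with $d$ constrained vertices, and let $\mathcal A$ be a nonempty arrangement of radius $l$. There are sets of edges $L$ and $U$ such that $L\subseteq T\subseteq U$ for all $T\in\mathcal A$, and
$$|U-L|\le\binom d2+2d(d+1)\left(2l+\lceil\sqrt d\,\rceil+1\right).$$
They can be found in polynomial time from $G$, the center and the radius. In particular, the symmetric difference of $\mathcal A$ has $O(d^2(l+\sqrt d))$ edges.

**Proof.** Let $L$ be the union of the $L_j$. Let $U$ be the union of the $U_j$ and the real inner edges. Since $\mathcal A$ is nonempty, $L_j\subseteq U_j$. Since $a_j\le b_j$, Lemmas 2 and 3 give $|U_j-L_j|\le4dl+2dk+2d$. The sets are determined by at most $2(d+1)$ weighted matroid intersection problems, each solvable in polynomial time [L]. □

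If $G$ has no inner edges, then the proof of Lemma 3 goes through with $k=0$. There are then no arcs, and $T'$ has $\kappa_i(T')>x_i$ outer edges of color $i$, so a swap of the first kind always applies. The bound becomes $O(d^2(l+1))$. Thus the term $d^{5/2}$ is due entirely to the presence of the $O(d^2)$ inner edges.

## 4. Efficient reduction of the static problem

Contracting an edge at a constrained vertex would change the colors of other edges. We therefore contract only part of $L$, so that the result is a problem of the original kind.

**Theorem 2.** There is a polynomial-time algorithm that, given $G$ and $\bar r$, either correctly reports that $\bar r$ is infeasible or produces the following: a set $K$ of edges, a minor $G'$ of $G$ with the same constrained vertices and $O(d^{5/2})$ vertices and edges, and a vector $\bar r'$. Adding $K$ to any tree of $G'$ that meets $\bar r'$ gives a tree of $G$ that meets $\bar r$. If $\bar r$ is feasible, then $T_{\bar r}$ arises in this way.

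**Proof.** Run the algorithm of Theorem 1 with $l=0$. If $\bar r$ is feasible, then all the color counts requested are nonnegative, $L$ is a forest of real edges, $U$ is a connected spanning subgraph containing $L$, and the bound on $|U-L|$ holds. Report infeasibility if any of these fails.

Delete the edges outside $U$. Contract the edges of color $d+1$ in $L$, and discard loops. Then remove each unconstrained vertex of degree one whose edge is in $L$, and decrease the requirement of its neighbor by one. Let $K$ consist of the contracted edges and the edges of the removed leaves. The statements about trees follow from $K\subseteq L\subseteq T_{\bar r}\subseteq U$ and the form of these operations.

The edges of $L$ that remain form a forest, and each joins a constrained vertex to an unconstrained one. Suppose that $p$ unconstrained vertices have two or more of these edges, and have $g$ of them in all. Then $2p\le g\le p+d-1$, so that $g\le2(d-1)$. An unconstrained vertex with exactly one of these edges was not removed, and so is an end of an edge of $U-L$. Thus $G'$ has at most $3|U-L|+2d$ edges. It is connected, which bounds the number of vertices. □

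We may also report infeasibility if a new requirement is negative or exceeds the degree of its vertex. For integer costs of absolute value at most $W\ge2$, the reduced problem then occupies $O(d^{5/2}\log(dW))$ bits. In particular, the feasibility problem has a compression of size $O(d^{5/2}\log d)$.

## 5. A matching example

Both of our lower bounds use a device that forces $q$ edges onto any chosen one of $q^2$ vertices.

Let $q$ be an odd prime, and let $P=\{0,\dots,q-1\}^2$. A *line* of slope $\theta$ is a set $\{x\in P: x_2\equiv\theta x_1+\eta \pmod q\}$. There are $q^2$ lines, and each point is on one line of each of the $q$ slopes. The *frame* is the graph with the following vertices:

1. unconstrained *ports* $o,g_0,\dots,g_{q-1}$;
2. a *hub* $h_x$ for each $x\in P$, and a *line vertex* $t_\Lambda$ for each line $\Lambda$;
3. *markers* $m_1,\dots,m_q$;
4. unconstrained *clients* $u_{x,i}$, for $x\in P$ and $1\le i\le q$.

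It has an *incidence edge* $t_\Lambda h_x$ whenever $x\in\Lambda$. Each client $u_{x,i}$ is joined to $h_x$ and to $m_i$. For an integer vector $z$, let $\mathit{port}(z)=o$ if $z_1\equiv0\pmod q$. Otherwise let $\mathit{port}(z)=g_\theta$, where $z_2\equiv\theta z_1\pmod q$.

**Lemma 4.** Consider a spanning tree $T$ of a graph that contains the frame, and a point $p\in P$. Suppose that the edges of $T$ other than incidence edges connect each $h_x$ to $\mathit{port}(x-p)$, and each line vertex of slope $\theta$ to $g_\theta$. Suppose also that $t_\Lambda$ has one incidence edge in $T$ if $p\in\Lambda$, and none otherwise. Then the incidence edges of $T$ are precisely the $q$ incidence edges at $h_p$.

**Proof.** Let $\Lambda$ be the line of slope $\theta$ through $p$. If $x\in\Lambda$ and $x\ne p$, then $\mathit{port}(x-p)=g_\theta$. The edge $t_\Lambda h_x$ would therefore close a cycle. □

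To connect the hubs to the proper ports, we use the familiar fact that a translation is an optimal assignment for squared distances. To *tie* two vertices means to join them by a path of length two, whose middle vertex is new and has requirement 2. Every tree that meets the requirements contains all ties.

For any set $Z\subseteq P\times\{1,\dots,q\}\times\{1,\dots,q^2\}$, we extend the frame to a graph $G_Z$ as follows.

1. For each $x\in P$, add a *sender* $\alpha_x$, tied to $h_x$.
2. For each $y\in\{1-q,\dots,q-1\}^2$, add a *receiver* $\beta_y$, tied to $\mathit{port}(y)$.
3. Join every $\alpha_x$ to every $\beta_y$ by an edge of cost $\|y-x\|^2$.
4. Add *sinks* $z_1,\dots,z_{q^2}$, and an edge $u_{x,i}z_j$ for each $(x,i,j)\in Z$.
5. Tie each marker and each sink to $o$, and each line vertex of slope $\theta$ to $g_\theta$.

All edges other than those of step 3 have cost zero. All vertices other than ports and clients are constrained, and there are at most $17q^2$ of them. Each hub, line vertex, marker, sender, receiver and sink is an end of exactly one tie. We call its requirement less one its *demand*.

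For $p\in P$, $1\le i\le q$ and $1\le j\le q^2$, define the vector $\bar r(p,i,j)$ as follows. Every hub has demand $q$. Demand 1 is given to every sender, the receivers $\beta_y$ with $y+p\in P$, the line vertices $t_\Lambda$ with $p\in\Lambda$, the markers other than $m_i$, and the sink $z_j$. All other demands are zero. Any two of these vectors differ by at most one in each coordinate.

**Lemma 5.** Every tree of $G_Z$ that meets $\bar r(p,i,j)$ has cost at least $q^2\|p\|^2$. There is one of exactly this cost if and only if $(p,i,j)\in Z$. In that case it is unique, and its only edge between a client and a sink is $u_{p,i}z_j$.

**Proof.** In such a tree $T$, the edges between senders and receivers define a bijection $\phi$ from $P$ to its translate $P-p$. The vectors $\phi(x)-x+p$ sum to zero. Hence
$$c(T)=\sum_{x\in P}\|\phi(x)-x\|^2=q^2\|p\|^2+\sum_{x\in P}\|\phi(x)-x+p\|^2 .$$
This gives the inequality, with equality exactly when $\phi(x)=x-p$ for all $x$.

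Suppose that equality holds. The ties and the edges $\alpha_x\beta_{x-p}$ form a forest that spans all vertices but the clients, with one component for each port. The hub $h_x$ lies in the component of $\mathit{port}(x-p)$. By Lemma 4, the incidence edges of $T$ are those at $h_p$. Since $h_p$ is in the component of $o$, they join the $q+1$ components into one tree. Every client is thus a leaf of $T$.

The demand of $h_p$ is used up by incidence edges, and every other hub must take all $q$ of its clients. Each marker $m_{i'}$ with $i'\ne i$ must then take $u_{p,i'}$. Only $u_{p,i}$ remains for $z_j$. So $(p,i,j)\in Z$, and $T$ is determined. Conversely, if $(p,i,j)\in Z$, then the edges just listed form a spanning tree that meets $\bar r(p,i,j)$ at the stated cost. □

**Theorem 3.** For all sufficiently large $d$ and every $l\ge1$, there is a graph with integer costs and $d$ constrained vertices that has an arrangement of radius $l$ with $\Omega(d^2(l+\sqrt d))$ edges in its symmetric difference.

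**Proof.** We give one graph for each term. The number of constrained vertices can be brought up to exactly $d$ by attaching leaves of requirement 1 to $o$.

For the term $d^{5/2}$, choose a prime $q$ between $\frac12\sqrt{d/17}$ and $\sqrt{d/17}$, and let $Z$ contain all $q^5$ triples. The vectors $\bar r(p,i,j)$ are all within distance one of any one of them. By Lemma 5, each edge $u_{p,i}z_j$ is in the optimal tree for exactly one of these vectors. This gives $q^5=\Omega(d^{5/2})$ edges.

For the term $d^2l$, let $w=\lfloor(d-2)/4\rfloor$. Take $w$ hubs, $w$ sinks and a single marker, each tied to an unconstrained vertex $o$. Give each hub $l$ unconstrained clients. Its $i$-th client is joined to it at cost 0, to every sink at cost $i$, and to the marker at cost $2i$. Because of the ties, every client must be a leaf. In the center vector, each hub has demand $l$ and the other demands are zero.

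For any $1\le i\le l$, lower the demand of one hub by $i$, give the marker demand $i-1$, and give one sink demand 1. The unique cheapest tree sends the first $i-1$ clients of that hub to the marker, and its $i$-th client to the sink. Thus each of the $w^2l$ edges between clients and sinks is in some tree of the arrangement. None is in the tree at the center. □

The same example limits every representation of an arrangement, whether or not it is a contracted graph.

**Theorem 4.** Consider any scheme that encodes a graph with $d$ constrained vertices, together with a vector $\bar r$, as a string of bits. Suppose that for each $\bar r'$ with $|r'_i-r_i|\le1$ for all $i$, the string determines whether $\bar r'$ is feasible and, if so, the cost of $T_{\bar r'}$. Then some string has $\Omega(d^{5/2})$ bits, even if all costs are integers between $0$ and $d$.

**Proof.** Choose $q$ as in Theorem 3, and fix one of the vectors $\bar r(p,i,j)$ as $\bar r$. The costs in $G_Z$ are at most $8q^2\le d$. By Lemma 5 the string for $G_Z$ determines $Z$, for which there are $2^{q^5}$ choices. □

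## 6. A lower bound for arbitrary reductions

A single feasibility problem has a one-bit answer, so a lower bound for it must rest on a complexity hypothesis. We use the following special case of a theorem of Bodlaender, Jansen and Kratsch, which builds on [DvM].

**Lemma 6** [BJK; see also JP, Thm. 3]. Suppose that a polynomial-time algorithm transforms any $t$ formulas in 3-conjunctive normal form, each of length at most $s$, into one instance of the feasibility problem with $d\le t^{2/5+o(1)}s^{O(1)}$. Suppose that the instance is feasible if and only if at least one formula is satisfiable. If the feasibility problem has a compression of size $O(d^{5/2-\epsilon})$ for some $\epsilon>0$, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. □

In section 5 the triple $(p,i,j)$ was chosen by the requirement vector, and the translation was enforced by costs. The graph must now do both by itself. Lemmas 7 and 8 show that it can enforce any condition that a small circuit can check. The gadget in Lemma 7 is the classical exclusive-or gadget for Hamiltonian cycles [GJT, P].

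**Lemma 7.** Consider a graph $H$ with degree requirements, and a list of $g$ pairs of distinct edges, called *links*. In polynomial time we can construct an instance with $12g$ more constrained vertices that is feasible if and only if some tree of $H$ meets the requirements and contains exactly one edge of each link.

**Proof.** We eliminate the links one at a time. Let $e=uu'$ and $f=vv'$ be linked. Replace them by paths $u\,a_1a_2a_3a_4\,u'$ and $v\,b_1b_2b_3b_4\,v'$, and tie $a_i$ to $b_i$ for $i=1,\dots,4$. Give all twelve new vertices requirement 2.

In a tree that meets the requirements, each $a_i$ and each $b_i$ has exactly one edge of its path. The tree therefore uses either the three odd-numbered edges of a path or the two even-numbered ones. If the two paths made the same choice, their edges would form a cycle with two of the ties.

If the first path uses its odd edges and the second its even edges, we obtain a single path from $u$ to $u'$ through all twelve new vertices. This has the effect of $e$ without $f$. The opposite choice has the effect of $f$ without $e$. Thus the trees of the new instance correspond to the trees of the old one that contain exactly one of $e$ and $f$. In the remaining links, replace $e$ by $ua_1$ and $f$ by $vb_1$. □

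**Lemma 8.** Consider a graph $H$ with degree requirements and an unconstrained vertex $o$. Let $C$ be a Boolean circuit of fan-in two with $g$ gates and inputs. Each input is either a free bit or the indicator of an edge of $H$. In polynomial time we can construct an instance on a simple graph, with $O(g)$ more constrained vertices, that is feasible if and only if $C$ accepts some tree of $H$ that meets the requirements, for some setting of the free bits.

**Proof.** Introduce a variable for each gate, and express acceptance by $O(g)$ clauses of at most three literals each.

A *selector* is a new vertex of requirement 1 joined to $o$ by parallel edges, called its *options*. A tree contains exactly one option of each selector, and the choice has no effect on its edges in $H$. We regard an edge as true when it is in the tree. Each variable that is not already an edge is represented by the first option of a new selector with two options. The negation of an edge $e$ is represented by the first option of another such selector, linked to $e$.

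To enforce that $e$ implies $f$, take a selector with three options. Link the first to the negation of $e$, and the second to $f$. These links can be respected unless $e$ is true and $f$ is false. To enforce a clause, take a selector with one option for each literal, and make each option imply its literal.

This uses $O(g)$ selectors and links. Apply Lemma 7, and then keep one edge from each set of parallel edges. □

**Theorem 5.** Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the feasibility problem for simple graphs with $d$ constrained vertices has no compression of size $O(d^{5/2-\epsilon})$ for any $\epsilon>0$.

**Proof.** We give a transformation as in Lemma 6. By renaming variables and repeating clauses, we may assume that each of the $t$ formulas has exactly $s$ clauses over the same $s$ variables. Choose an odd prime $q\ge\max(s,(2st)^{1/5})$ with $q=O(st^{1/5})$. Then $q^4\lfloor q/s\rfloor\ge t$. Repeating formulas if necessary, index them as
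$$F_{x,\tau,j},\qquad x\in P,\quad 1\le\tau\le\lfloor q/s\rfloor,\quad 1\le j\le q^2 .$$
*Block* $\tau$ consists of the indices $(\tau-1)s+\gamma$ for $1\le\gamma\le s$. As in the tables of Dell and Marx [DM], each formula will occupy the edges between two groups of vertices.

We extend the frame to a graph $H$, some of whose edges are called *fixed*. Arithmetic on points is now modulo $q$.

1. Let $\nu=2\lceil\log_2q\rceil$, and let $\sigma_1,\dots,\sigma_\nu$ be the vectors $(2^e,0)$ and $(0,2^e)$ for $0\le e<\nu/2$. Add unconstrained vertices $w_{\mu,x}$ for $0\le\mu\le\nu$ and $x\in P$. For $\mu\ge1$, *layer* $\mu$ consists of the *straight* edges $w_{\mu-1,x}w_{\mu,x}$ and the *skew* edges $w_{\mu-1,x}w_{\mu,x-\sigma_\mu}$. Add fixed edges from $h_x$ to $w_{0,x}$ and from $w_{\nu,x}$ to $\mathit{port}(x)$. Each hub has requirement $q+1$.

2. Add a sink $z_{j,\gamma,\lambda}$ for each $1\le j\le q^2$, each $1\le\gamma\le s$, and each of the $2s$ literals $\lambda$. Join it to the client $u_{x,(\tau-1)s+\gamma}$ whenever $\lambda$ occurs in clause $\gamma$ of $F_{x,\tau,j}$.

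3. Call the line vertices, markers and sinks *valves*, and give each requirement 2. A line vertex of slope $\theta$ has a fixed edge to $g_\theta$, and every other valve has a fixed edge to $o$. Each valve also has its own *plug*, a vertex of requirement 1 that is adjacent to the valve and to $o$.

A valve is *open* in a tree if its plug is attached to $o$, and *closed* otherwise. Suppose a tree meets the requirements and contains the fixed edges. Then, apart from its fixed edge and its plug, an open valve has exactly one edge and a closed valve has none.

The free bits of the circuit $C$ give bits $\xi_1,\dots,\xi_\nu$, indices $\tau$ and $j$, and a truth assignment. Let $p=\sum_\mu\xi_\mu\sigma_\mu$. The circuit checks that $\tau$ and $j$ are in range, and that the following hold.

(a) All fixed edges are present. The edges present in layer $\mu$ are exactly the straight ones if $\xi_\mu=0$, and exactly the skew ones if $\xi_\mu=1$.

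(b) A line vertex $t_\Lambda$ is open if and only if $p\in\Lambda$.

(c) The markers with indices in block $\tau$ are closed.

(d) If a sink $z_{j',\gamma,\lambda}$ is open, then $j'=j$ and $\lambda$ is true.

A circuit of size $O(q^2s^2\log^2q)$ suffices, and $H$ has $O(q^2s^2)$ constrained vertices. Lemma 8 thus yields, in polynomial time, an instance with
$$d=O(q^2s^2\log^2q)\le t^{2/5+o(1)}s^{O(1)} .$$

Suppose that this instance is feasible, and let $T$ be a tree of $H$ that meets the requirements and is accepted by $C$. By (a), the fixed edges and the layers connect each $h_x$ to $\mathit{port}(x-p)$. By (b) and Lemma 4, $h_p$ has $q$ incidence edges. Together with its fixed edge these fill its requirement, so it has no edge to a client.

Consider the client $u_{p,(\tau-1)s+\gamma}$, for any $\gamma$. By (c) it has no edge to its marker, so it has an edge to an open sink. By (d), clause $\gamma$ of $F_{p,\tau,j}$ contains a true literal. Hence $F_{p,\tau,j}$ is satisfiable.

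Conversely, suppose that some $F_{p,\tau,j}$ has a satisfying assignment. Take the $\xi_\mu$ from the binary digits of $p$, and take the edges that (a) prescribes. Open the line vertices of the lines through $p$ and the markers outside block $\tau$. For each $\gamma$, open one sink $z_{j,\gamma,\lambda}$ such that $\lambda$ is a true literal of clause $\gamma$. Close all other valves.

The edges chosen so far form a forest that spans all vertices but the clients, with one component for each port. The $q$ incidence edges at $h_p$ join these components into one tree. For $x\ne p$, attach every $u_{x,i}$ to $h_x$. Attach $u_{p,i}$ to $m_i$ if $i$ is outside block $\tau$, and otherwise to the sink opened for its clause. The result is a spanning tree that meets the requirements and is accepted by $C$.

The theorem now follows from Lemma 6. □

## 7. Applications

A node with a limited number of ports may be allowed to leave some of them unused. In the *bounded-degree problem* we are given a budget $B$, and ask for a spanning tree of cost at most $B$ in which each $v_i$ has degree at most $r_i$. Our bounds transfer to this problem by simple reductions. Related reductions between exact and bounded degrees appear in [BFGHS1, BFGHS2].

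**Theorem 6.** The bounded-degree problem with $d$ constrained vertices reduces in polynomial time to a problem with a budget, exact requirements on $d$ vertices, and $O(d^{5/2})$ edges. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it has no compression of size $O(d^{5/2-\epsilon})$ for any $\epsilon>0$, even when every cost is 1, 2 or 3.

**Proof.** We may assume that $0\le r_i<n$. Let $R=\sum_ir_i$, and choose $M>|B|+\sum_e|c(e)|$. Add an unconstrained vertex $o$, joined to $v_1$ at cost zero. Add $R$ unconstrained vertices, each joined to $o$ and to every $v_i$ at cost $M$. Require degree exactly $r_1+1$ at $v_1$ and exactly $r_i$ at every other $v_i$, and set the budget to $B+RM$.

In a tree within this budget, the $R$ new vertices are leaves. Removing them and $o$ gives a solution of the bounded-degree problem. Conversely, any such solution extends to the new graph by using these leaves to fill the requirements, and attaching the rest to $o$. Now apply Theorem 2, and subtract $c(K)$ from the budget.

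For the lower bound, take an instance of the feasibility problem. Give each edge a cost of 3 less the number of its constrained ends. A spanning tree then costs $3(n-1)-\sum_i\deg(v_i)$. Subject to $\deg(v_i)\le r_i$ for all $i$, this is at most $3(n-1)-\sum_ir_i$ if and only if the tree meets $\bar r$. The value of $d$ is unchanged, so Theorem 5 applies. □

## References

[BJK] H. L. Bodlaender, B. M. P. Jansen and S. Kratsch, *Kernelization lower bounds by cross-composition*, SIAM J. Discrete Math. 28 (1014 in some listings is a misprint; 2014) 277-305.

[BFGHS1] N. Bojikian, A. Firbas, R. Ganian, H. P. Hoang and K. Szilágyi, *Fine-grained complexity of computing degree-constrained spanning trees*, arXiv:2503.15226 (2025).

[BFGHS2] N. Bojikian, A. Firbas, R. Ganian, H. P. Hoang and K. Szilágyi, *Not all degree constraints are created equal when computing spanning trees*, arXiv:2608.25530 (2026).

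[DM] H. Dell and D. Marx, *Kernelization of packing problems*, Proc. 23rd ACM-SIAM Symp. on Discrete Algorithms (2012) 68-81.

[DvM] H. Dell and D. van Melkebeek, *Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses*, J. ACM 61 (2014), article 23.

[E] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, New York (1970) 69-87.

[FS] G. N. Frederickson and M. A. Srinivas, *Algorithms and data structures for an expanded family of matroid intersection problems*, TR 227, Dept. of Computer Science, University of Rochester (1987).

[GT] H. N. Gabow and R. E. Tarjan, *Efficient algorithms for a family of matroid intersection problems*, J. Algorithms 5 (1984) 80-131.

[GJT] M. R. Garey, D. S. Johnson and R. E. Tarjan, *The planar Hamiltonian circuit problem is NP-complete*, SIAM J. Computing 5 (1976) 704-714.

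[HK] T. Hanaka and Y. Kobayashi, *Finding a minimum spanning tree with a small non-terminal set*, arXiv:2310.05494 (2023).

[JP] B. M. P. Jansen and A. Pieterse, *Sparsification upper and lower bounds for graph problems and not-all-equal SAT*, arXiv:1509.07437 (2015).

[L] E. L. Lawler, *Matroid intersection algorithms*, Math. Programming 9 (1975) 31-56.

[P] C. H. Papadimitriou, *Computational Complexity*, Addison-Wesley, Reading, MA, 1994.

*Correction to [BJK]: the parenthesis in that entry should read only "(2014)".*
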